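# Skill Association Precedes Skill Emergence for Monotone Abstract Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the skill-text bipartite graph model of Liao, Chang and Hong, two phase transitions can occur as the ratio $R$ of training texts to skills grows. The fraction $\zeta(R)$ of learned skills may jump at a threshold $R_E$, and the skill association graph acquires a giant component at a threshold $R_G$. We ask whether a learner can make the jump before its skills are associated. For uniformly connected texts whose lengths have finite variance, the answer is no for every monotone learner that can learn something unaided. We first find the limiting size of the giant component, away from the jumps, without assuming that skills are learned independently. For a single class of skills, we then prove that $R_G\le(1-\zeta(R_G)/4)R_E$ and that the linear dependence on $\zeta(R_G)$ is optimal. For monotone Poisson learners, whose texts have a Poisson number of skills with mean $c$, we prove that $R_E/R_G\ge\max\{2/\sqrt e,\sqrt c/4\}$. This is tight within a factor of 4 for large $c$. The strict order $R_G<R_E$ extends to finitely many classes of skills.

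**Index Terms**—Emergence of capabilities, skill association graph, density evolution, bootstrap percolation, branching processes.

## I. Introduction

Some capabilities of large language models appear abruptly with scale [1], and one would like to know whether anything signals their arrival. Building on the skill-text graph of [2], Liao, Chang and Hong [3] modeled training as iterative decoding and obtained a jump in the fraction of learned skills. They also introduced the *skill association graph*, which joins two learned skills when they share a training text. Treating skills as independently learned, they derived the criterion $c^2R\zeta>1$ for a giant component. Their simulations depart from this approximation for small $c$. For $c=5$, they suggested that skills and their associations are acquired together. Related percolation models of emergence are studied in [4], [5], and a similar jump is observed on real corpora in [6].

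The closest rigorous results concern bootstrap percolation. Fontes and Schonmann [7] showed that infinite occupied clusters appear on regular trees strictly before full occupation. Shapira [8, Sec. 5.2] noted that their argument extends to Galton–Watson trees. Baxter *et al.* [9] found the same two transitions in random networks by self-consistency equations. In these works, a vertex is activated by counting its active neighbors. Darling and Norris [10] determined the number of vertices found by peeling a random hypergraph, which is the process performed by the 1-skill learner. We know of no bound on the distance between the two transitions that is uniform over activation rules.

Such uniformity matters in [3], because the learner is abstract and its rule is unknown. We therefore ask: *over all learners, how short can the interval from association to emergence be?* Under assumptions (A1)–(A3) below, our contributions are the following.

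(i) **The Exact Giant Component:** For every monotone learner, we find the limiting size of the largest component at each continuity point of $\zeta$. For the 1-skill learner with Poisson text lengths, the criterion for a giant component is
$$\zeta(c^2R-1)>(1-\zeta)\big(1+c\ln(1-\zeta)\big)_+^2 .$$
The independence approximation replaces the last factor by 1.

(ii) **Association before Emergence:** For a single class of skills, every monotone learner satisfies $R_G\le(1-\zeta(R_G)/4)R_E$. This is optimal up to the constant $1/4$.

(iii) **A Square-Root Law for Poisson Learners:** Every monotone Poisson learner satisfies $R_E/R_G\ge\max\{2/\sqrt e,\sqrt c/4\}$, and the order $\sqrt c$ is attained. Just before such a learner jumps, more than half of its learned skills already lie in one component.

(iv) **Multiple Classes of Skills:** The strict inequality $R_G<R_E$ holds for any finite number of interacting classes.

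Section II defines monotone learners, and Section III determines the giant component. Section IV proves the general bound. Section V treats Poisson learners, and Section VI treats multiple classes. Section VII lists open questions. The passage from trees to finite graphs is proved in the Appendix.

## II. Semantic Languages and Abstract Learners

### A. Monotone Learners

A text of length $m$ has positions $1,\dots,m$, each holding a skill. A position is *novel* if its skill has not been learned.

**Definition 1 (Monotone Learner).** A *rule* for a text is a map $\mathrm{cl}$ on sets of its positions such that $X\subseteq\mathrm{cl}(X)=\mathrm{cl}(\mathrm{cl}(X))$, and $\mathrm{cl}(X)\subseteq\mathrm{cl}(X')$ whenever $X\subseteq X'$. A *monotone learner* has a rule for each text. Once it knows the skills at the positions in $X$, it learns those at the positions in $\mathrm{cl}(X)$.

For the $D$-skill learner of [3], $\mathrm{cl}(X)$ is the whole text if at most $D$ positions lie outside $X$, and is $X$ otherwise. In general, a rule may distinguish positions, require context, or be drawn at random once for each text.

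The *type* $\tau$ of a text consists of its length $m_\tau$ and its rule. There are $n$ skills and $\lfloor Rn\rfloor$ training texts. We assume the following throughout.

**(A1)** (Finite variance) The types are independent with a law $\nu$ that does not depend on $n$ or $R$, and $w=\sum_\tau\nu_\tau m_\tau(m_\tau-1)\in(0,\infty)$.

**(A2)** (Uniform connection) The positions hold independent, uniformly chosen skills.

**(A3)** (Unaided start) With positive probability, $\mathrm{cl}(\emptyset)\neq\emptyset$.

Training is the Successive Cancellation of Novel Skills (SCNS) of [3]. Starting from no learned skills, all the rules are applied in parallel until nothing changes.

We use two averages. For a position $i$, let $X$ contain each other position independently with probability $z$. For an ordered pair $i\ne j$, let $Y$ contain each position other than $i,j$ independently with probability $z$. Put
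$$[H]_z=\sum_\tau\nu_\tau\sum_i\mathsf E\,H(\tau,i,X),\qquad \langle H\rangle_z=\sum_\tau\nu_\tau\sum_{i\ne j}\mathsf E\,H(\tau,i,j,Y).$$
Events stand for their indicators, and $Y+j$ means $Y\cup\{j\}$. Note that $\langle1\rangle_z=w$. Define $f(z)=[\,i\in\mathrm{cl}(X)\,]_z$. Then $f(0)>0$. By (A1) we may differentiate term by term, so $f$ has the continuous derivative
$$f'(z)=\langle\, i\in\mathrm{cl}(Y+j)\setminus\mathrm{cl}(Y)\,\rangle_z. \tag{1}$$

### B. Density Evolution

As $n\to\infty$, the neighborhood of a random skill converges to the following tree. For each $(\tau,i)$, a skill has an independent Poisson$(R\nu_\tau)$ number of *child texts* of type $\tau$ in which it occupies position $i$. The other positions hold its children, which reproduce independently in the same way. On the tree, "learned" means learned after finitely many iterations.

Call a skill *self-taught* if it is learned when SCNS is run on its own subtree. Mark each child text by $(\tau,i,X)$, where $X$ is the set of positions of self-taught children. The text is *teaching* if $i\in\mathrm{cl}(X)$.

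Until a child is learned, its subtree evolves as it would in isolation. Hence a child that is not self-taught can first be learned only through its parent text. By induction on the iterations, the learned positions of that text stay within $\mathrm{cl}(X)$ while the parent skill is novel, and always stay within $\mathrm{cl}(X+i)$. Together with monotonicity, this gives two facts.

**(T1)** A skill is self-taught if and only if it has a teaching child text.

**(T2)** In a child text of a learned skill, the learned positions are exactly $\mathrm{cl}(X+i)$.

Let $z^{(t)}$ be the probability that the root is learned within $t$ iterations. The same argument, applied to the children that are self-taught within $t$ iterations, gives $z^{(t+1)}=1-e^{-Rf(z^{(t)})}$ with $z^{(0)}=0$. The limit $\zeta(R)$ is the least solution of
$$\zeta=1-e^{-Rf(\zeta)}.$$
It is a supremum of continuous nondecreasing functions of $R$, so it is nondecreasing and left-continuous.

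**Definition 2 (Emergence Threshold).** $R_E$ is the infimum of the discontinuity points of $\zeta$, with $R_E=\infty$ if there are none.

Write
$$q=1-\zeta,\qquad y(R)=-\ln q,\qquad F(y)=f(1-e^{-y}),\qquad \theta=Rqf'(\zeta)=RF'(y(R)).$$
Then $y(R)$ is the first $y$ at which $y/F(y)$ reaches $R$, and the derivative of $y/F(y)$ there is $(1-\theta)/F$. If $\theta(R)<1$, this function is locally increasing, so $\zeta$ has no discontinuity in some interval $[R,R+\varepsilon)$. Note also that $\theta\le Rw$. Finally, if $y/F(y)$ is smaller at $y_2$ than at some earlier point, then $y(R)$ must jump over $y_2$. We collect these observations.

**Proposition 3.** (i) $R_E\ge1/w$, and $\theta(R_E)\ge1$ if $R_E<\infty$.

(ii) If $y_1<y_2$ and $y_1/F(y_1)>y_2/F(y_2)$, then $R_E\le\max_{y\le y_2}y/F(y)$ and $y(R_E)\le y_2$.

## III. The Giant Component of the Skill Association Graph

### A. A Two-Type Branching Process

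Let $p_G(R)$ be the probability that the root of the tree is learned and has an infinite association component. Adding texts only enlarges this component, so $p_G$ is nondecreasing. Define
$$R_G=\inf\{R:p_G(R)>0\}.$$
A skill has $Rw$ children on average, so $R_G\ge1/w$.

To handle the dependence among learned skills, give a skill label 1 if it is self-taught and label 0 otherwise. Such labels also underlie [7], [9] and the analysis of $k$-cores in [11]. From now on, brackets without a subscript are evaluated at $z=\zeta$.

The marks of the child texts form a Poisson process, in which the expected sum of a function $H$ is $R[H]$. By (T1), label 0 removes the teaching texts. Label 1 conditions on there being at least one, which divides their expected counts by $\zeta$. Neither label affects the non-teaching texts. Given the marks, the subtrees of the children are independent, and each is conditioned only on its own label.

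By (T2), the component of a learned root is therefore a two-type Galton–Watson process started from label 1. A text marked $(\tau,i,X)$ contributes $|X|$ offspring with label 1 and $|\mathrm{cl}(X+i)|-|X|-1$ with label 0. Let $\mu_0,\mu_1$ be the extinction probabilities, and put $G=\mu_1^{|X|}\mu_0^{|\mathrm{cl}(X+i)|-|X|-1}$. Then $(\mu_0,\mu_1)$ is the least solution in $[0,1]^2$ of
$$\mu_0=e^{-R[(1-G)\mathbf 1\{i\notin \mathrm{cl}(X)\}]},\qquad \mu_1=\frac{\mu_0}{\zeta}\Big(e^{-R[(1-G)\mathbf 1\{i\in \mathrm{cl}(X)\}]}-q\Big). \tag{2}$$
Counting offspring by their position $j$ gives the mean matrix $M$:
$$\begin{aligned}
M_{00}&=Rq\,\langle i\notin\mathrm{cl}(Y),\ j\in\mathrm{cl}(Y+i)\rangle, & M_{01}&=R\zeta\,\langle i\notin\mathrm{cl}(Y+j)\rangle,\\
M_{10}&=M_{00}+\frac{Rq}{\zeta}\langle i,j\in\mathrm{cl}(Y)\rangle, & M_{11}&=M_{01}+R\,\langle i\in\mathrm{cl}(Y+j)\rangle .
\end{aligned} \tag{3}$$

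We use the following classical criterion [12, Ch. II, Sec. 10]. Suppose that a finite-type branching process has finite means and can die out from every type. Then it can survive from a given type if and only if the mean matrix, restricted to the types reachable from that type, has spectral radius greater than 1.

Here a skill with label 0 may have no child text. By (A3), a skill with label 1 may have a single child text, with $X=\emptyset$. Hence $0<\mu_1\le\mu_0$, and the criterion applies. We write $\mathrm{sp}$ for the spectral radius. This proves part (i) of the next theorem; parts (ii) and (iii) are proved in the Appendix.

**Theorem 4.** For a monotone learner satisfying (A1)–(A3):

(i) $p_G=\zeta(1-\mu_1)$, and $p_G>0$ if and only if $\mathrm{sp}(M)>1$.

(ii) $p_G$ is left-continuous.

(iii) At every continuity point $R$ of $\zeta$, the number of learned skills is $\zeta n+o_p(n)$. The largest association component has $p_Gn+o_p(n)$ skills, and the second largest has $o_p(n)$.

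Since $M_{11}\ge Rw\zeta$, the threshold $R_G$ is finite. By (ii), $\mathrm{sp}(M)\le1$ at $R_G$. We will also use the fact that a nonnegative $2\times2$ matrix $M$ has $\mathrm{sp}(M)\le1$ exactly when its diagonal entries are at most 1 and $\det(I-M)\ge0$.

### B. The $D$-Skill Learner

Let the text lengths be Poisson with mean $c$, so that $w=c^2$. Put $\kappa=c^2R$. Under $\langle\cdot\rangle/c^2$, the number $U$ of positions outside $Y\cup\{i,j\}$ is Poisson$(cq)$. Let $P=\mathsf P(U\le D-1)$ and $P_2=\mathsf P(U\le D-2)$. Then (3) becomes
$$M=\begin{pmatrix}\theta&\kappa\zeta(1-P)\\ \theta+\kappa qP_2/\zeta&\ \kappa\zeta(1-P)+\kappa P\end{pmatrix},\qquad\theta=\kappa q(P-P_2).$$
If $\kappa P\ge1$, then $M_{11}>1$. Otherwise $\theta<1$, and $\mathrm{sp}(M)>1$ is equivalent to $\det(I-M)<0$. Expanding the determinant gives the following criterion, where $x_+=\max\{x,0\}$.

**Corollary 5.** For the $D$-skill learner with Poisson$(c)$ text lengths, $p_G>0$ if and only if
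$$\kappa(1-P)(\zeta+\kappa qP_2)>(1-\theta)(1-\kappa P)_+ . \tag{4}$$
For $D=1$ we have $P_2=0$ and $\kappa P=-c\ln q$, and the criterion is
$$\zeta(c^2R-1)>q\,(1+c\ln q)_+^2. \tag{5}$$

Table I gives numerical solutions for the 1-skill learner. In this case $\theta=cye^{-y}$, so there is no emergence for $c<e$.

**Table I.** Thresholds of the 1-skill learner.

| $c$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $R_G$, from (5) | 1.12 | 0.55 | 0.54 | 0.65 | 0.85 |
| Solution of $c^2R\zeta=1$ | 1.52 | 0.76 | 0.71 | 0.81 | 1.00 |
| $R_E$ | $\infty$ | $\infty$ | 1.04 | 1.47 | 2.46 |

## IV. Association before Emergence

### A. A Bound for All Monotone Learners

Comparing (1) and (3), we see that
$$M_{11}\ge Rf'(\zeta)=\theta/q. \tag{6}$$
The factor $1/q$ has a simple meaning. A text passes on a cascade of learning only if the skill it teaches has no other teacher. It associates its learned skills in either case.

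If $R_E<\infty$, then $M_{11}>1$ at $R_E$ by Proposition 3. Left-continuity of $p_G$ gives $R_G<R_E$.

To estimate the gap, put $y_0=y(R_G)$ and take any $y_1>y_0$. If $y(R_E)\ge y_1$, then $R_EF(y_1)\ge y_1$. Otherwise $y(R_E)\in[y_0,y_1]$, and $R_EF'(y(R_E))\ge1$. Thus
$$\frac{R_G}{R_E}\le\max\Big\{\frac{R_GF(y_1)}{y_1},\ \max_{y_0\le y\le y_1}R_GF'(y)\Big\}. \tag{7}$$
This also holds trivially if $R_E=\infty$. It remains to show that the absence of a giant component keeps $F'$ from growing quickly.

Let $u(z)=\langle i\notin\mathrm{cl}(Y+j)\rangle_z$, which is nonincreasing in $z$. Fix one pair $(\tau,i)$, and let $g(z)$ and $v(z)$ be its contributions to $f$ and $u$, without the weight $\nu_\tau$. A set $X$ has probability $p_X=z^a(1-z)^b$, where $a=|X|$ and $b=m_\tau-1-a$. We have
$$-p_X''\le-p_X(\ln p_X)''=p_X\Big(\frac a{z^2}+\frac b{(1-z)^2}\Big).$$
Sum over the sets $X$ with $i\notin\mathrm{cl}(X)$. Over these sets,
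$$\sum p_X=1-g,\qquad \sum p_X\frac az=v,\qquad \sum p_X\frac b{1-z}=\sum_{j\ne i}\mathsf P(i\notin\mathrm{cl}(Y))=v+g'.$$
Therefore $g''\le v/(z(1-z))+g'/(1-z)$. With $z=1-e^{-y}$, this gives
$$\frac{d^2g}{dy^2}=(1-z)^2g''-(1-z)g'\le\frac{v}{e^y-1}\le\frac vy .$$
Integrating from $y_0$, and then summing over $(\tau,i)$, yields
$$F'\big(y_0(1+t)\big)\le F'(y_0)+t\,u(\zeta(R_G)),\qquad t\ge0. \tag{8}$$

Now evaluate all quantities at $R=R_G$. If $j\in\mathrm{cl}(Y+i)\setminus\mathrm{cl}(Y)$, then $i\notin\mathrm{cl}(Y)$. Exchanging $i$ and $j$ in (1) therefore shows that $M_{00}\ge\theta$. Hence, entrywise,
$$M\ge\begin{pmatrix}\theta&R\zeta u\\ \theta&\ R\zeta u+\theta/q\end{pmatrix}.$$
The matrix on the right has spectral radius at most 1. Its diagonal gives $\theta\le q$, and the determinant condition gives $R\zeta u\le(1-\theta)(1-\theta/q)$. With $s=1-\theta$, we obtain
$$s\ge\zeta,\qquad Ru\le s^2/\zeta.$$
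By (8), $RF'(y_0(1+t))\le1-s+s^2t/\zeta$. Choose $t_1=\zeta/(2s)\le1/2$ and $y_1=y_0(1+t_1)$. On $[y_0,y_1]$ we have $RF'\le1-s/2\le1-\zeta/2$. Since $RF(y_0)=y_0$, integration also gives
$$\frac{RF(y_1)}{y_1}\le1-\frac{3\zeta/8}{1+t_1}\le1-\frac\zeta4 .$$
Substituting both estimates into (7) proves our first main result.

**Theorem 6.** For every monotone learner and every distribution of text lengths satisfying (A1)–(A3),
$$R_G\le\Big(1-\frac{\zeta(R_G)}4\Big)R_E .$$

### B. Tightness

Let $d$ be a large integer and $\varepsilon=1/d$. A text has length 1 with probability $\varepsilon^2$ and length 2 with probability $1/2$, and these texts use the 1-skill rule. With probability $20\varepsilon^2/(d+1)$, it has length $d+1$ and is learned entirely once two of its positions are known. Otherwise it is empty. Then
$$f(z)=\varepsilon^2+z+20\varepsilon^2\,\mathsf P(\mathrm{Bin}(d,z)\ge2),\qquad w=1+20\varepsilon .$$
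At $z=\varepsilon x$ with $x>0$ fixed,
$$\frac y{F(y)}=1+\varepsilon H(x)+o(\varepsilon),\qquad H(x)=\frac x2-\frac{21-20(1+x)e^{-x}}x .$$
Here $H(1/2)>-5.4$ and $H(1)<-5.7$. Also $y\le z+z^2\le f(z)$ for $z\le\varepsilon$. Proposition 3(ii) thus gives $R_E\le1$ and $\zeta(R_E)\le\varepsilon$.

For $z\le\varepsilon/21$, we have $w(z+z^2)<z+\varepsilon^2$, so $y/F(y)<1/w\le R_G$. Hence $\zeta(R_G)>\varepsilon/21$. Since $R_G/R_E\ge1/w\ge1-20\varepsilon$, we reach the following conclusion.

**Proposition 7.** There is a sequence of models satisfying (A1)–(A3) in which $R_E<\infty$, $\zeta(R_G)\to0$, and $R_G\ge(1-420\,\zeta(R_G))R_E$.

In these models, $Rw\zeta\le(1+20\varepsilon)\varepsilon<1$ for all $R\le R_E$. The independence approximation would therefore predict no giant component before the jump. Theorem 6 depends on the correlations that this approximation discards.

## V. Poisson Learners

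The interval between the thresholds is much longer when the success of a learner depends only on the number of novel skills.

**Definition 8 (Monotone Poisson Learner).** Let the text lengths be Poisson with mean $c$. A monotone learner is a *Poisson learner* if there are numbers $\pi_0>0,\pi_1,\pi_2,\dots$ with the following property. Given the length $m$, for every $X$ and every $i\notin X$, the probability that $i\in\mathrm{cl}(X)$ is $\pi_{m-|X|-1}$.

This is a Poisson learner in the sense of [3], with success probability $P(\rho)=\mathsf E\,\pi_U$ for $U\sim$ Poisson$(\rho)$. All $D$-skill learners and their mixtures are examples. Put
$$\rho=ce^{-y},\qquad \ell=-\ln P(\rho),\qquad A=F'(y)/F(y).$$
Then $F(y)=cP(\rho)$, and both $\rho$ and $\ell$ are nonincreasing in $y$. At $y=y(R)$, with $\kappa=c^2R$, we have $\kappa P=cy$ and
$$M_{01}=\kappa\zeta(1-P),\qquad M_{11}=M_{01}+cy=y\rho\big(1+(e^y-1)e^\ell\big). \tag{9}$$

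### A. A Bound Independent of the Text Length

Differentiating the Poisson weights gives
$$F'(y)=c\,\mathsf E[(\rho-U)\pi_U]. \tag{10}$$
Thus $A=\rho-\bar U\in[0,\rho]$, where $\bar U=\mathsf E[U\pi_U]/P$. We apply the usual exponential tilting argument. By Jensen's inequality and $\pi_U\le1$, for $\lambda\ge0$,
$$Pe^{-\lambda\bar U}\le\mathsf E[\pi_Ue^{-\lambda U}]\le\exp\big(\rho(e^{-\lambda}-1)\big).$$
Take $e^{-\lambda}=\bar U/\rho$, or let $\lambda\to\infty$ if $\bar U=0$. This gives
$$\ell\ge A+(\rho-A)\ln\Big(1-\frac A\rho\Big)=\sum_{k\ge2}\frac{A^k}{k(k-1)\rho^{k-1}}. \tag{11}$$

Let $\rho_0,\ell_0$ be the values at $y_0=y(R_G)$. Fix $y\ge y_0$, and suppose that $y_0A(y)\ge1/2$. Put $h=A(y)/\rho_0\in(0,1]$, so that $y_0\rho_0\ge1/(2h)$. Since $\ell\le\ell_0$ and $\rho\le\rho_0$, (11) gives
$$\ell_0\ge\rho_0\Big(\frac{h^2}2+\frac{h^3}6+\frac{h^4}{12}\Big).$$
Using $M_{11}\le1$ at $R_G$, together with $e^{y_0}-1\ge y_0$ and $e^{\ell_0}\ge e\ell_0$, we get
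$$1\ge y_0\rho_0(1+ey_0\ell_0)\ge\frac1{2h}+\frac e4\Big(\frac12+\frac h6+\frac{h^2}{12}\Big).$$
On $(0,1]$, the derivative of the right side is at most $-1/2+e/12<0$. The right side is therefore at least $1/2+3e/16>1$, a contradiction.

Hence $F'/F<1/(2y_0)$ for all $y\ge y_0$. On $[y_0,2y_0]$, this implies $R_GF\le y_0\sqrt e$ and $R_GF'\le\sqrt e/2$. Taking $y_1=2y_0$ in (7), we obtain
$$R_E/R_G\ge2/\sqrt e. \tag{12}$$

### B. The Square-Root Law

We next show that $R_E/R_G\ge\sqrt c/4$. By (12), we may assume $c\ge16$. The idea is that a rapidly growing success probability requires some texts to teach many skills at once, and such texts create many associations.

Let $R=R_G$ and $\sigma=cy_0=\kappa P$. By (9), $\sigma\le1$. In a random text, declare each position known independently with probability $\zeta$. Let $N$ be the number of novel positions, and let $T$ be the number of these that the rule teaches. Put $P_2=\langle i,j\in\mathrm{cl}(Y)\rangle/c^2$, and note that $P_2\le P$. Then
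$$\mathsf E\,T=\rho_0P,\qquad \mathsf E\,T(T-1)=\rho_0^2P_2,\qquad \mathsf E[T\mid N]=N\pi_{N-1}=:t_N,$$
with $t_0=0$.

We first bound $\mathsf E\,T^2$. Since $\mathrm{sp}(M)\le1$, (3) and (9) give
$$q\kappa^2(1-P)P_2\le M_{01}M_{10}\le1-M_{11}.$$
Also $q\kappa^2PP_2\le\sigma^2$. Finally, $y_0/\zeta\le1+y_0$, so
$$\kappa y_0=\sigma y_0+\frac{y_0}\zeta(M_{11}-\sigma)\le M_{11}-\sigma+y_0 .$$
Adding these three estimates yields
$$\frac{c^3R^2}{\rho_0}\,\mathsf E\,T^2=\kappa y_0+q\kappa^2P_2\le1-\sigma+\sigma^2+y_0\le1+\frac1c. \tag{13}$$

We now transfer this bound to $y\in[y_0,y_0+\delta]$, where $\delta=1/(2\sqrt c)$. Write $\mathsf E_\rho$ for expectation with $N\sim$ Poisson$(\rho)$. Equation (10) is equivalent to
$$F'(y)=\frac c\rho\,\mathsf E_\rho[(\rho+1-N)\,t_N].$$
Let $\Lambda$ be the likelihood ratio of Poisson$(\rho)$ to Poisson$(\rho_0)$. For every function $H\ge0$,
$$\mathsf E_{\rho_0}[\Lambda^2H(N)]=e^\chi\,\mathsf E_{\rho'}H(N),\qquad \rho'=\frac{\rho^2}{\rho_0},\quad\chi=\frac{(\rho_0-\rho)^2}{\rho_0}.$$
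Moreover, $\mathsf E_{\rho'}(\rho+1-N)^2=\rho'+(1+\rho-\rho')^2$ and $\mathsf E_{\rho_0}t_N^2\le\mathsf E\,T^2$. The Cauchy–Schwarz inequality under $\mathsf E_{\rho_0}$ and (13) now give
$$\big(RF'(y)\big)^2\le\frac1c\Big(1+\frac1c\Big)e^\chi\Big(1+\Big(\frac{\sqrt{\rho_0}}\rho+\sqrt\chi\Big)^2\Big).$$
Here $\sqrt\chi\le\delta\sqrt c=1/2$. Since $y_0\le1/c$, we also have $\sqrt{\rho_0}/\rho\le c^{-1/2}e^{y_0/2+\delta}<1/2$. The right side is thus at most $(17/8)e^{1/4}/c<4/c$, and $RF'\le2/\sqrt c$ on the whole interval. For $y_1=y_0+\delta$, it follows that
$$\frac{RF(y_1)}{y_1}\le\frac{y_0}\delta+\frac2{\sqrt c}\le\frac4{\sqrt c}.$$
By (7), $R_E/R_G\ge\sqrt c/4$.

For a matching example, take the $D$-skill learner with $D=\lfloor c-\frac32\sqrt c\rfloor$ and let $c\to\infty$. Let $\Phi$ be the standard normal distribution function, and put $p=\Phi(-3/2)$.

For fixed $\kappa=c^2R$, we have $y(R)\le\kappa/c$. Hence $\zeta\to0$, $P\to p$, $P_2\to p$ and $\theta\to0$. By (4), $c^2R_G$ converges to the positive root $\kappa_0\approx3.50$ of
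$$p(1-p)\kappa^2+p\kappa=1 .$$
At $y=t/\sqrt c$, the central limit theorem gives
$$c^{3/2}\frac y{F(y)}\longrightarrow\frac t{\Phi(t-3/2)}$$
uniformly for $t\in[0,3/2]$. The limit exceeds $3.3$ at $t=3/4$ and equals $3$ at $t=3/2$. Let $\kappa_1\approx3.31$ be its maximum on this interval. Proposition 3(ii) gives $R_E\le(\kappa_1+o(1))c^{-3/2}$. We have proved our second main result.

**Theorem 9.** For every $c>0$ and every monotone Poisson learner,
$$\frac{R_E}{R_G}\ge\max\Big\{\frac2{\sqrt e},\ \frac{\sqrt c}4\Big\}.$$
As $c\to\infty$, the $\lfloor c-\frac32\sqrt c\rfloor$-skill learner has $R_E/R_G\le(\kappa_1/\kappa_0+o(1))\sqrt c$, where $\kappa_1/\kappa_0\approx0.94$.

Since $\zeta\le cR$, the approximate criterion $c^2R\zeta>1$ requires $R>c^{-3/2}$. The learner in Theorem 9 has $R_G\sim\kappa_0c^{-2}$. Thus the independence approximation can be wrong by an unbounded factor when texts are long.

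### C. The Giant Component at Emergence

Suppose that $R_E<\infty$. Evaluate all quantities at $R_E$, so that they take their values from before the jump. By Proposition 3, $yA=\theta\ge1$. With $h=A/\rho\in(0,1]$, we have
$$c\zeta\ge y\rho\ge\frac1h,\qquad cR-y=y(e^\ell-1)\ge y\ell\ge\frac h2,$$
where the last inequality uses (11).

A skill with label 1 has at least one teaching text and a Poisson$(cR-y)$ number of non-teaching texts. Each text has an independent Poisson$(c\zeta)$ number of children with label 1. This is because the teaching probability depends only on the number of children with label 0, which is an independent Poisson variable.

Keep one teaching text, all the non-teaching texts, and only the children with label 1. At $1/2$, the offspring generating function of this smaller process is
$$\exp\Big(-\frac{c\zeta}2-(cR-y)(1-e^{-c\zeta/2})\Big)\le\exp\Big(-t-\frac{1-e^{-t}}{4t}\Big),\qquad t=\frac1{2h}\ge\frac12 .$$
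The function $t+(1-e^{-t})/(4t)$ is increasing, and its value at $1/2$ is $1-e^{-1/2}/2>\ln2$. The generating function at $1/2$ is therefore less than $1/2$, and so is the extinction probability. Left-continuity of $\zeta$ and $p_G$ gives the following.

**Proposition 10.** If a monotone Poisson learner has $R_E<\infty$, then $p_G(R)>\zeta(R)/2$ for all $R<R_E$ sufficiently close to $R_E$.

## VI. Extension to Multiple Classes of Skills and Texts

Let there be a fixed number $K$ of skill classes, with sizes $n_k$ satisfying $n_k/n\to\beta_k>0$. The type of a text now also prescribes the class of each position, so classes of texts are part of the type. In (A2), each position holds a uniform skill of its class. In (A3), we require that for every $k$, the set $\mathrm{cl}(\emptyset)$ contains a position of class $k$ with positive probability.

Join two classes if they can occur in the same text. We assume that this graph is connected, since otherwise the model splits into separate parts. This setting includes the near-far learner of [3].

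In the tree, a skill of class $k$ has Poisson$(R\nu_\tau/\beta_k)$ child texts for each position $i$ of class $k$ in $\tau$. The root has class $k$ with probability $\beta_k$. Define $[\cdot]_k$ and $\langle\cdot\rangle_{kl}$ by restricting $i$ to class $k$ and $j$ to class $l$, and dividing by $\beta_k$. A position of class $k'$ now belongs to $X$ or $Y$ with probability $z_{k'}$.

Put $f_k(z)=[i\in\mathrm{cl}(X)]_k$. Facts (T1) and (T2) are unchanged, so the vector $\zeta(R)$ is the least solution of $\zeta_k=1-e^{-Rf_k(\zeta)}$. Define $R_E$, $p_G$ and $R_G$ as before. With $q_k=1-\zeta_k$, the Jacobian of the fixed-point map is
$$J_{kl}=Rq_k\langle i\in\mathrm{cl}(Y+j)\setminus\mathrm{cl}(Y)\rangle_{kl}.$$

Suppose that $\mathrm{sp}(J)<1$ at $R$. For $R'$ near $R$, the implicit function theorem gives a unique fixed point $z(R')$ in a small box around $\zeta(R)$, continuous in $R'$. For $R'>R$ we have $\zeta(R)\le\zeta(R')\le z(R')$, and hence $\zeta(R')=z(R')$. Thus $\zeta$ has no discontinuity in some interval $[R,R+\varepsilon)$. It follows that $R_E>0$, and that $\mathrm{sp}(J)\ge1$ at $R_E$ if $R_E<\infty$.

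The construction of Section III-A now gives a branching process with $2K$ types, indexed by class and label. As there, each type can die out, and label 1 survives at least as often as label 0 in the same class. So $p_G>0$ if and only if $\mathrm{sp}(M)>1$. The block of $M$ with both labels equal to 1 is
$$M_{k1,l1}=R\zeta_l\langle i\notin\mathrm{cl}(Y+j)\rangle_{kl}+\frac{R\zeta_l}{\zeta_k}\langle i\in\mathrm{cl}(Y+j)\rangle_{kl}.$$
This is at least $R\zeta_l\langle1\rangle_{kl}$, so $R_G<\infty$. It is also at least $(\zeta_l/\zeta_k)J_{kl}/q_k$. A diagonal similarity preserves the spectrum, so (6) generalizes to
$$\mathrm{sp}(M)\ge\frac{\mathrm{sp}(J)}{\max_kq_k}.$$
Hence $p_G(R_E)>0$ whenever $R_E<\infty$. The Appendix is written for $K$ classes, and its left-continuity statement completes the proof of the following theorem.

**Theorem 11.** Under the assumptions of this section, every monotone learner has $R_G<R_E$. Parts (ii) and (iii) of Theorem 4 remain valid, with $\zeta_kn_k+o_p(n)$ learned skills in class $k$. In particular, for every $R\in(R_G,R_E)$, the skill association graph has a unique giant component with high probability.

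## VII. Conclusions and Future Directions

Under (A1)–(A3), a monotone learner forms a giant association component strictly before its first jump. For a single class of skills, we determined the order of the shortest possible interval between the two events, both for general learners and for Poisson learners. Association does not guarantee a later jump, as Table I shows. Several questions remain open.

(i) *The best constants:* The infimum of $R_E/R_G$ over all $c$ and all monotone Poisson learners is at least $2/\sqrt e\approx1.21$. The 1-skill learner with $c=3$ gives about $1.93$. We do not know the exact infimum, or the best constant in the square-root law.

(ii) *Many classes:* Theorem 11 gives no explicit gap. A quantitative version would show how the gap depends on the number and sizes of the classes.

(iii) *Other learners:* Our proofs do not cover learners that forget, or learners that accumulate partial evidence for a skill from several texts.

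## References

[1] J. Wei *et al.*, "Emergent abilities of large language models," arXiv:2206.07682, 2022.

[2] S. Arora and A. Goyal, "A theory for emergence of complex skills in language models," arXiv:2307.15936, 2023.

[3] K.-Y. Liao, C.-S. Chang, and Y.-W. P. Hong, "A mathematical theory for learning semantic languages by abstract learners," *IEEE J. Sel. Areas Commun.*, vol. 43, 2025; arXiv:2404.07009.

[4] A. K. Nayak and L. R. Varshney, "An information theory of compute-optimal size scaling, emergence, and plateaus in language models," arXiv:2410.01243, 2024.

[5] E. S. Lubana, K. Kawaguchi, R. P. Dick, and H. Tanaka, "A percolation model of emergence: Analyzing transformers trained on a formal language," arXiv:2408.12578, 2024.

[6] X.-Y. Jia, Y.-X. Cao, and X.-Y. Yan, "When reading clicks: Seed boundaries and finite-threshold scaling on text hypergraphs," arXiv:2612.30362, 2026.

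[7] L. R. G. Fontes and R. H. Schonmann, "Bootstrap percolation on homogeneous trees has 2 phase transitions," *J. Stat. Phys.*, vol. 132, pp. 839–861, 2008.

[8] A. Shapira, "Metastable behavior of bootstrap percolation on Galton–Watson trees," arXiv:1706.08390, 2017.

[9] G. J. Baxter, S. N. Dorogovtsev, A. V. Goltsev, and J. F. F. Mendes, "Bootstrap percolation on complex networks," *Phys. Rev. E*, vol. 82, 011103, 2010.

[10] R. W. R. Darling and J. R. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, vol. 15, pp. 125–152, 2005.

[11] A. Coja-Oghlan, O. Cooley, M. Kang, and K. Skubch, "How does the core sit inside the mantle?" *Random Structures Algorithms*, vol. 51, 2017.

[12] T. E. Harris, *The Theory of Branching Processes*. Springer, 1963.

[13] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge University Press, 2024.

[14] S. Janson, T. Łuczak, T. Turova, and T. Vallier, "Bootstrap percolation on the random graph $G_{n,p}$," *Ann. Appl. Probab.*, vol. 22, pp. 1989–2047, 2012.

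[15] B. Bollobás, S. Janson, and O. Riordan, "The phase transition in inhomogeneous random graphs," *Random Structures Algorithms*, vol. 31, pp. 3–122, 2007.

## Appendix: Proof of Theorem 4(ii) and (iii)

We work with $K$ classes and abbreviate "with high probability" to whp. Balls are taken in the graph that joins any two skills sharing a text.

We use local convergence in its standard form [13, Ch. 2]. For any property of a fixed-radius neighborhood, the fraction of skills with that property converges in probability to its probability on the tree. Indeed, explorations from two random skills converge to independent copies of the tree, because the binomial numbers of texts converge to Poisson numbers and collisions have vanishing probability. Chebyshev's inequality then applies.

*Step 1: Left-continuity of $p_G$.* Let $R'\uparrow R$. Since $\zeta(R')\to\zeta(R)$, the offspring laws converge in total variation. Any limit point $\bar\mu$ of the extinction vectors is thus a fixed point of the offspring generating function at $R$. Let $\mu$ be the extinction vector at $R$, and let $\mathcal A=\{a:\mu_a<1\}$.

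In each offspring law at $R$, keep finitely many offspring vectors and multiply their probabilities by $1-\varepsilon$. Assign the remaining mass to having no offspring. The resulting mean matrix can be made arbitrarily close to $M$, with the same positive entries. The types in $\mathcal A$ can then still survive. This process is dominated by the process at $R'$ when $R'$ is close to $R$. Hence $\bar\mu_a<1$ for $a\in\mathcal A$.

Let $Z_{t,a}$ count the individuals of type $a$ in generation $t$ at $R$. The conditional extinction probability $\prod_a\mu_a^{Z_{t,a}}$ tends to zero on survival. All $\mu_a$ are positive, so $\sum_{a\in\mathcal A}Z_{t,a}\to\infty$ on survival. The bounded martingale $\prod_a\bar\mu_a^{Z_{t,a}}$ therefore converges to the indicator of extinction. Taking expectations gives $\bar\mu=\mu$.

*Step 2: The number of learned skills.* We adapt the exploration of [10], using clocks in the spirit of [14]. Give each position of class $k$ an independent clock, uniform on $\{1,\dots,n_k\}$. Start with counters $s_k=0$ and no exposed positions.

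While some unexposed position lies in the closure of the exposed positions of its text, select the first such position and call it a *pivot*. If its class is $k$, increase $s_k$ by one. Then expose the pivot and every unexposed position of class $k$ whose clock equals $s_k$. These are the positions that hold the newly learned skill.

Given the past, the unexposed clocks of class $k$ are independent and uniform on the $n_k-s_k$ remaining values. In the sampled graph, the unexposed positions likewise hold independent uniform skills among the $n_k-s_k$ not yet found. So the final counters have the law of the numbers of learned skills. For each $k$, the clock of the $r$th pivot is uniform on $\{r,\dots,n_k\}$, independently for different $r$. We extend this sequence by fresh variables after the exploration stops.

Fix $R'>R$, and put $z=\zeta(R')$ and $a_k=\lceil z_kn_k\rceil$. Let $W$ be the set of positions whose clock is at most the target $a_k$ of their class. Suppose that $s_k$ is the first counter to reach its target. By induction, all positions exposed up to that time lie in $\mathrm{cl}(W)$, where the closure is taken text by text. Therefore
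$$\#\{r\le a_k:\text{the $r$th class-$k$ pivot has clock}>a_k\}\le\#\{\text{class-$k$ positions in }\mathrm{cl}(W)\setminus W\}.$$
Each side is a sum of independent variables with total variance $O(n)$. The left side has mean
$$\sum_{r\le a_k}\frac{n_k-a_k}{n_k-r+1}=-n_k(1-z_k)\ln(1-z_k)+o(n)=n_k(1-z_k)R'f_k(z)+o(n).$$
The right side has mean $n_k(1-z_k)Rf_k(z)+o(n)$. Since $R<R'$ and $f_k(z)>0$, whp no counter reaches its target.

Now let $R'\downarrow R$ at a continuity point $R$. This bounds the number of learned skills of class $k$ by $\zeta_kn_k+o_p(n)$. Local convergence, applied to a fixed large number of iterations, gives the matching lower bound.

Let $L$ be the final learned set, and let $L_t$ be the learned set after $t$ iterations. The two bounds show that for every $\eta>0$, there is a $t$ with $|L\setminus L_t|\le\eta n$ whp.

*Step 3: The upper bound on large components.* Fix $m$ and $\delta>0$. Choose $B$ so that whp all but $\delta n$ skills have at most $B$ skills in their ball of radius $2m$. Among skills with this property, at most $B|L\setminus L_t|$ are within distance $m$ of $L\setminus L_t$. By Step 2, this is at most $\delta n$ whp for large $t$.

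Apart from these $2\delta n$ exceptions, a skill in a component of size at least $m$ already lies in such a component on $L_t$. This is a local property. Its probability on the tree is at most the probability that the root's final component has at least $m$ skills, which decreases to $p_G(R)$ as $m\to\infty$. So for large $m$, whp at most $(p_G(R)+3\delta)n$ skills lie in components of size at least $m$.

*Step 4: Merging the large components.* We use sprinkling, as in [15]. Fix $R'<R''<R$ and $\delta>0$.

The tree at $R''$ arises from the tree at $R'$ by attaching independent extra texts, with their subtrees, to each skill. By (A3) and the connectedness of the classes, each learned skill gains a path of learned skills to any given class with probability bounded below. Hence, with probability at least $p_G(R')$, the root's component at $R''$ is infinite and contains every class.

Train on the first $\lfloor R''n\rfloor$ texts. Call a skill *good* if the following hold:

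- its association component has at least $m$ skills;
- it reaches every class within $r$ association edges;
- its ball of radius $2r$ has at most $B$ skills.

We can choose $r$ and $B$, independently of $m$, so that the root of the tree is good with probability at least $p_G(R')-\delta$. Goodness is witnessed after finitely many iterations. By local convergence, for each fixed $m$ there are whp at least $(p_G(R')-2\delta)n$ good skills.

Split the components of size at least $m$ into two groups, each containing at least $\delta n$ good skills. There are at most $2^{n/m}$ such splits. Any skill is within distance $r$ of at most $B$ good skills, so each group contains at least $\delta n/B$ skills of every class.

Fix a type $\tau$ with $\nu_\tau>0$ and $m_\tau\ge2$. Each remaining text joins the two groups with probability at least $\nu_\tau\delta^2/B^2$. The probability that some split is never joined is thus at most
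$$2^{n/m}\exp\big(-(R-R'')n\,\nu_\tau\delta^2/B^2+O(1)\big),$$
which tends to zero if $m$ is large.

When every split is joined, one component at $R$ contains all but $3\delta n$ good skills. Otherwise, the components at $R$ could be divided greedily into two groups with at least $\delta n$ good skills each. So whp the largest component has at least $(p_G(R')-5\delta)n$ skills.

Let $\delta\downarrow0$ and $R'\uparrow R$, and apply Step 1. The largest component has at least $p_G(R)n-o_p(n)$ skills. Step 3 gives the matching upper bound and leaves only $o_p(n)$ skills for the second largest component. ∎
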